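# The Price of Linear Safety Indices: Nearly Tight Bounds for Integrator Chains in a Corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety index for a constraint of high relative degree is usually a linear combination of the constraint function and its time derivatives, with learned or optimized coefficients. Such indices can certify fewer states than reachability analysis does. This paper determines how much of that loss no synthesis algorithm can remove.

The system is a continuous-time chain of $r$ integrators with bounded input. It starts at rest in the middle of a corridor, and both walls use the same coefficients. Run all safe motions at a relative speed $\gamma\le1$, and let $\rho$ be the largest amplitude factor at which the index admits all of them. The exact certificate has $\rho=1$. We prove that every linear index that excludes inevitably unsafe states has $\rho=O\big(\log(2+r\gamma^3)/(1+r\gamma^3)\big)$, whatever its coefficients and margin. For large $r$ and $\gamma\le r^{-2/r}$, an explicit valid index built from a Butterworth polynomial attains $\rho=\Omega\big(1/(1+r\gamma^3)\big)$. Under the customary rule that all roots be real, the best $\rho$ for large $r$ is $(1+\gamma^2)^{-r/2}$, up to a factor polynomial in $2+r\gamma^3$. Keeping a small fixed fraction of the amplitude therefore costs a slowdown of order $r^{1/3}$ in general, and of order $r^{1/2}$ with real roots.

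## 1. Introduction

Safe reinforcement learning must keep a system inside its constraints without forbidding the motions that earn reward. Energy-function-based methods use a *safety index* $\phi$ for this purpose and restrict the policy to actions that keep $\phi\le0$. When the input acts on the constraint function $\phi_0$ only through its $r$-th derivative, the standard parameterization is

$$\phi=\phi_0+k_1\dot\phi_0+\dots+k_{r-1}\phi_0^{(r-1)}$$

(Liu and Tomizuka, 2014).

Ma et al. (2022) take this as their general rule and learn the index parameters jointly with the policy. In their experiments the learned safe set is smaller than the Hamilton–Jacobi avoidable set. They name the limited expressiveness of the parameterization as one cause, and leave richer parameterizations and reward performance to future work. It remains unclear how much a better optimizer could gain within the same family.

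This paper answers that question for a chain of integrators between two walls. A linear index is a filter applied to the trajectory. To exclude inevitably unsafe states, this filter must look ahead by different times at different frequencies. It then compresses some harmless motions into false alarms, while its inverse compresses some quiet signals into collisions. We show that both effects cannot be made small together.

***Contributions.*** All results concern the setting of Section 2, and $M=r\gamma^3$.

1. We prove that every linear index that excludes inevitably unsafe states admits only a fraction $O(\log(2+M)/(1+M))$ of the safe amplitude. The loss also appears as a tracking error for every policy that obeys the index.
2. For large $r$ and $\gamma\le r^{-2/r}$, we construct a valid index that matches this bound up to the factor $\log(2+M)$.
3. For large $r$, we determine the best fraction for real-rooted indices up to a power of $2+M$. At any fixed speed it is exponentially small in $r$.

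### 1.1 Related works

Zhao et al. (2023) and Chen et al. (2023) synthesize linear indices under input limits by sum-of-squares programming. Following Liu and Tomizuka (2014), they require negative real roots, which prevent overshoot. Exponential control barrier functions (CBFs) and high-order CBFs with linear gains use the same rule (Nguyen and Sreenath, 2016; Ames et al., 2019; Xiao and Belta, 2019).

Several studies treat settings close to ours. Fisher and Annaswamy (2024) construct feasible nonlinear filters for saturated integrator chains of any order. Kim et al. (2025) treat parallel boundaries. Mousavi et al. (2026) characterize exactly when affine high-order CBF constraints are feasible, and select the final gains. Malik (2026) shows that high-frequency disturbances can drive such filters into saturation. To our knowledge, no earlier work bounds the conservatism of the best index in the family as a function of the relative degree.

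Our tools are classical. Lemma 6 is a quantitative use of the gain–phase relation of Bode (1945), and our construction uses the filter of Butterworth (1930). The $r^{-1/2}$ bandwidth of a cascade of equal first-order filters is a textbook fact. Square-root growth of the norms of dispersive multipliers, and its estimation by the Carlson–Beurling inequality, are known from the theory of difference schemes (Brenner et al., 1975). That theory studies powers of a given symbol. Here the polynomial is arbitrary, and its dispersion must be deduced from safety alone.

## 2. Problem Formulations

We consider, for $r\ge2$,

$$x^{(r)}=u,\qquad |u|\le1,\qquad\text{with safety specification } |x|\le1 .$$

Other input limits and corridor widths reduce to this case by scaling time and space. The state is $(x,\dot x,\dots,x^{(r-1)})$. It is *viable* if some input keeps $|x|\le1$ forever, and *inevitably unsafe* otherwise.

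Apply the linear rule to both walls $\phi_0=\pm x-1$, add a margin $\sigma<1$, and take the larger value. With $D=d/dt$, this gives

$$\phi\le0\iff|p(D)x|\le1,\qquad p(s)=\frac{1+k_1s+\dots+k_{r-1}s^{r-1}}{1-\sigma}.$$

We identify the index with $p$. More generally, we call any real polynomial of degree at most $r$ a *linear index*.

**Definition 1 (Admitted motion).** A *motion* is a trajectory on $\mathbb R$ or on $(-\infty,t_0]$ that has $|u|\le1$ and vanishes for all sufficiently negative times. It is *admitted* by $p$ if $|p(D)x|\le1$ almost everywhere.

**Definition 2 (Sound and valid indices).** An index is *sound* if every admitted motion on $(-\infty,0]$ ends in a viable state. An index of degree at most $r-1$ is *valid* if two conditions hold at the end of every such motion:

- $|x|\le1$;
- if $|p(D)x|=1$, some input $|u|\le1$ makes $\frac{d}{dt}|p(D)x|<0$.

Validity is a continuous-time version of the feasibility condition of Ma et al. (2022), imposed on the states the agent can reach. It implies soundness. Indeed, an admitted motion can always be prolonged for a short time, and the state has a limit at every finite time, so a maximal prolongation lasts forever. Our impossibility results assume only soundness, and our constructions are valid.

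**Definition 3 (Admitted fraction).** For $0<\gamma\le1$, let $\mathcal W_\gamma$ be the set of motions on $\mathbb R$ with $|x|\le1$ and $|u|\le\gamma^r$. These are the safe motions run at relative speed $\gamma$. Define

$$\rho_\gamma(p)=\sup\{\rho\in[0,1]:\ \rho x\text{ is admitted for every }x\in\mathcal W_\gamma\}.$$

A certificate whose zero-sublevel set is the set of viable states admits all of $\mathcal W_1$. So $1/\rho_\gamma(p)$ measures the loss caused by the index.

**Remark 4.** Degree $r$ is allowed in order to cover exponential CBFs. The two constraints $\prod_{j=1}^r(D+\alpha_j)(1\mp x)\ge0$, with $\alpha_j>0$, say that $|p(D)x|\le1$ for $p(s)=\prod_j(1+s/\alpha_j)$.

Throughout, $M=r\gamma^3$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "Large" means larger than an absolute constant.

## 3. Limits of Safety Index Synthesis

This section first shows what soundness forces on the polynomial $p$, and then converts that structure into bounds on $\rho_\gamma$.

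### 3.1 Soundness Forces Dispersion

A sound index must detect a growing mode long before the mode reaches a wall. Put

$$\delta=\frac{40\log r}{r},\qquad \Omega=\{s\in\mathbb C:\ \operatorname{Re}s\ge\delta(1+|s|^2)\}.$$

**Lemma 5 (Growing modes).** *Let $p$ be sound.*

*(a) $|p(s)|\ge1$ whenever $\operatorname{Re}s\ge0$ and $|s|\le1$.*

*(b) If $r$ is large, then $|p(s)|>\max(1,|s|^r)$ on $\Omega$, and $|p(1)|\ge e^{r/30}$.*

*Proof.* See Appendix A.2. ∎

The next lemma says that near a frequency $\omega$, the index behaves like a time advance $e^{\tau(\omega)s}$. The advance must vary across the band.

**Lemma 6 (Dispersion).** *Let $p$ be sound, let $M$ be large, and suppose $|p(i\nu)|\le M$ for $|\nu|\le\gamma$. Then there are a number $\kappa\ge cr\gamma$ and a continuous function $\tau:[0,\gamma/8]\to\mathbb R$ such that*

$$\tau(\gamma/8)-\tau(0)\ge\kappa\gamma/100$$

*and, for an absolute constant $C_1>0$,*

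$$\big|\log|p(s)|-\tau(\omega)\operatorname{Re}s\big|\le\kappa|s-i\omega|^2+C_1\log M \tag{1}$$

*whenever $0\le\omega\le\gamma/8$, $\operatorname{Re}s\ge0$ and $|s|\le\gamma/2$.*

*Proof.* See Appendix A.3. ∎

### 3.2 Bound for Arbitrary Coefficients

Let $\mathcal B_\gamma$ be the set of real functions on $\mathbb R$ that are bounded by $1$ and have spectrum in $[-\gamma,\gamma]$. Define

$$N_\gamma(p)=\sup_{x\in\mathcal B_\gamma}\|p(D)x\|_\infty .$$

**Proposition 7.** *Every sound index satisfies $N_\gamma(p)\ge c(1+M)/\log(2+M)$.*

*Proof.* See Appendix A.4. ∎

The proof finds about $\sqrt{M/\log M}$ frequencies whose advances are well separated. For each one, the impulse responses of $p$ and $1/p$ have masses, in matching time windows, whose product is bounded below. Summing over the windows bounds the product of the two peak gains. Soundness limits the gain of $1/p$, so the gain of $p$ must be large.

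**Theorem 8 (Limit of linear indices).** *For every $r\ge2$, every $0<\gamma\le1$ and every sound linear index $p$,*

$$\rho_\gamma(p)\le C\,\frac{\log(2+M)}{1+M}.$$

*Moreover, there is a reference $x^*\in\mathcal W_\gamma$ such that, for all $0<\alpha\le1$, every admitted motion $x$ on $\mathbb R$ satisfies*

$$\|x-\alpha x^*\|_\infty\ \ge\ c\,\alpha-C\,\frac{\log(2+M)}{1+M}.$$

*Proof.* See Appendix A.5. ∎

The reference $\alpha x^*$ is safe and can be tracked exactly within the input limit. Once $\alpha$ exceeds a large multiple of $\log(2+M)/(1+M)$, every policy that obeys the index misses it by a constant fraction of its amplitude.

### 3.3 Bound for Real Roots

**Theorem 9 (Limit of the real-root rule).** *Let $r$ be large and $0<\gamma\le1$. Every sound linear index whose roots are all real satisfies*

$$\rho_\gamma(p)\le(2+M)^{C}\,(1+\gamma^2)^{-r/2}.$$

*Proof.* See Appendix A.6. ∎

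## 4. Near-Optimal Valid Indices

This section shows that Theorems 8 and 9 are nearly tight.

### 4.1 Construction Details

For a proper rational function $R$ without poles on the imaginary axis, let $\|R\|_{\rm pk}$ be its peak-to-peak gain. This is the total variation of the measure whose Fourier transform is $R(i\omega)$. The Butterworth polynomial is

$$B_m(s)=\prod_{j=1}^m\big(s-ie^{i\pi(2j-1)/(2m)}\big).$$

It is real and Hurwitz, with $B_m(0)=1$ and $B_m(s)B_m(-s)=1+(-1)^ms^{2m}$.

Put $\lambda=r^{-2/r}$, so that $1/3<\lambda<1$. We use two indices of degree $r-1$:

$$p_{\rm B}=\|1/q_{\rm B}\|_{\rm pk}\;q_{\rm B},\qquad q_{\rm B}(s)=B_{r-4}(s/\lambda)\,(1+s/\gamma)^3,$$

$$p_{\rm R}(s)=(1+s/\lambda)^{r-1}.$$

Both have the form in Section 2 with all $k_i>0$. The first has margin $\sigma=1-1/\|1/q_{\rm B}\|_{\rm pk}$, which absorbs the overshoot of its complex roots. The second has margin zero.

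### 4.2 Validity and Performance Analysis

**Lemma 10 (Validity).** *For large $r$, the index $p_{\rm R}$ is valid, and so is $p_{\rm B}$ for every $0<\gamma\le\lambda$.*

*Proof.* See Appendix B.1. ∎

**Theorem 11 (Butterworth index).** *For large $r$ and $0<\gamma\le r^{-2/r}$,*

$$\rho_\gamma(p_{\rm B})\ge \frac{c}{1+M}.$$

**Theorem 12 (Repeated real root).** *For large $r$ and $0<\gamma\le1$,*

$$\rho_\gamma(p_{\rm R})\ge(2+M)^{-C}(1+\gamma^2)^{-r/2}.$$

*Proofs.* See Appendices B.2–B.4. ∎

The restriction in Theorem 11 is mild, since $r^{-2/r}=1-O(\log r/r)$.

## 5. Comparison Analysis

**Corollary 13 (Necessary slowdown).** *There is an absolute $\rho_0>0$ with the following property. Fix $\rho\in(0,\rho_0]$ and let $r\to\infty$. The supremum of the speeds $\gamma$ at which some valid linear index has $\rho_\gamma\ge\rho$ is $\Theta(r^{-1/3})$. Among real-rooted indices it is $\Theta(r^{-1/2})$.*

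*Proof.* If $\rho_\gamma\ge\rho$, Theorem 8 bounds $r\gamma^3$ in terms of $\rho$. With real roots, Theorem 9 gives $\rho\le(2+r\gamma^2)^Ce^{-r\gamma^2/4}$, which bounds $r\gamma^2$. Conversely, apply Lemma 10 together with Theorem 11 at $\gamma=r^{-1/3}$ and Theorem 12 at $\gamma=r^{-1/2}$. ∎

The table summarizes the best possible performance for large $r$.

| Certificate | Admitted fraction at $\gamma=1/2$ | Speed at a small fixed fraction |
|---|---|---|
| Exact viable set | $1$ | $1$ |
| Linear index, any roots | between $c/r$ and $C\log r/r$ | $\Theta(r^{-1/3})$ |
| Linear index, real roots | $(4/5)^{r/2}\,r^{\pm O(1)}$ | $\Theta(r^{-1/2})$ |

The limits apply to any synthesis method that returns a sound index from these families, even with known dynamics and unlimited data. At a fixed speed $\gamma<1$, the real-root rule causes an exponential loss, and allowing complex roots with a margin reduces it to a polynomial one. Removing the remaining loss requires leaving the linear family.

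## 6. Conclusion

For an integrator chain in a corridor, we determined the conservatism of the best linear safety index up to a logarithm, for large $r$ and $\gamma\le r^{-2/r}$. We also determined the order of the slowdown that linear indices impose, with and without the real-root rule.

The constants are not optimized, so the theorems describe growth in $r$ and give no useful numbers at relative degree two. They do not cover different coefficients for the two walls, nonlinear class-$\mathcal K$ functions, or nonlinear reshaping of $\phi_0$ such as the power of the distance used in the experiments of Ma et al. (2022). It is open whether such reshaping helps, whether the logarithm in Theorem 8 is necessary, and whether Theorem 11 extends to $\gamma=1$.

## Appendix A. Theoretical Results in Section 3

### A.1 Preliminaries

Write $\check m(t)=\frac1{2\pi}\int m(\omega)e^{i\omega t}d\omega$. We use four standard facts.

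- **Bernstein's inequality** (Boas, 1954). If $x\in\mathcal B_\gamma$, then $\|x^{(j)}\|_\infty\le\gamma^j$ for all $j$.
- **Kolmogorov's inequality** (Kolmogorov, 1939). If $\|x\|_\infty\le1$ and $\|x^{(r)}\|_\infty\le\gamma^r$ on $\mathbb R$, then $\|x^{(j)}\|_\infty\le\frac\pi2\gamma^j$ for $0\le j\le r$.
- **Carlson–Beurling inequality** (Brenner et al., 1975). If $m,m'\in L^2(\mathbb R)$, then $\|\check m\|_1\le C\|m\|_2^{1/2}\|m'\|_2^{1/2}$.
- **Poisson integrals** (Garnett, 1981). For $\operatorname{Re}s>0$, let $P[f](s)=\frac1\pi\int\frac{\operatorname{Re}s}{|s-i\nu|^2}f(\nu)\,d\nu$. If $G$ is bounded and analytic on the closed right half-plane, then $\log|G|\le P[\log|G(i\cdot)|]$. For a nonzero polynomial $Q$, with roots counted with multiplicity,

$$P[\log|Q(i\cdot)|](s)-\log|Q(s)|=\sum_{Q(z)=0,\ \operatorname{Re}z>0}\log\frac{|s+\bar z|}{|s-z|}\ \ge0. \tag{2}$$

Our test signals do not start from rest, but a slow cutoff repairs this. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $x$ be smooth, with bounded derivatives of orders $0,\dots,r$, and put $x_\varepsilon(t)=\eta(\varepsilon t)x(t)$. For each polynomial $Q$ of degree at most $r$, Leibniz's rule gives

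$$Q(D)x_\varepsilon=\eta(\varepsilon t)\,Q(D)x+O(\varepsilon)$$

uniformly in $t$. This has two consequences.

**(S)** Suppose $p$ is sound, and such a real $x$ on $(-\infty,0]$ has $\sup|x^{(r)}|<1$ and $\sup|p(D)x|<1$. Then the state of $x$ at time $0$ is viable.

**(N)** If $x\in\mathcal B_\gamma$ and $0<\theta<1$, then $\theta x_\varepsilon\in\mathcal W_\gamma$ for small $\varepsilon$. Hence $\rho_\gamma(p)\le1/N_\gamma(p)$. Testing with $\cos\omega t$ also gives $N_\gamma(p)\ge|p(i\omega)|$ for $|\omega|\le\gamma$.

### A.2 Proof of Lemma 5

(a) Suppose $\operatorname{Re}s\ge0$, $|s|<1$ and $|p(s)|<1$. Choose $\alpha>1$ with $\alpha\max(|p(s)|,|s|^r)<1$. Then $x=\operatorname{Re}(\alpha e^{st})$ satisfies the hypotheses of (S), but $x(0)>1$. This is a contradiction. The case $|s|=1$ follows by continuity.

(b) Let $s\in\Omega$ and $a=\operatorname{Re}s$. Then $2/r\le\delta\le a\le1/\delta\le r$. Take any $0<\alpha<1/\max(|p(s)|,|s|^r)$.

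By (S), the real and imaginary parts of $\alpha e^{st}$ have viable states at time $0$. In particular $\alpha\le1$. Combining their safe continuations gives a complex function $\xi$ on $[0,\infty)$ with

$$|\xi|\le2,\qquad|\xi^{(r)}|\le2,\qquad\xi^{(j)}(0)=\alpha s^j\quad(0\le j<r).$$

The Laplace transforms $X$ and $U$ of $\xi$ and $\xi^{(r)}$ are bounded by $2/\operatorname{Re}z$, and

$$U(z)=z^rX(z)-\alpha\,\frac{z^r-s^r}{z-s}.$$

Put $F(z)=\alpha-(z-s)X(z)$. Then $z^rF(z)=\alpha s^r-(z-s)U(z)$, so for $\operatorname{Re}z>0$,

$$\max(1,|z|^r)\,|F(z)|\le1+\frac{2|z-s|}{\operatorname{Re}z}\le\frac{3|z+\bar s|}{\operatorname{Re}z}.$$

The function $G(z)=F(z)/(z+\bar s)$ is therefore bounded on $\operatorname{Re}z\ge1/r$. It satisfies $|G(1/r+i\nu)|\le3r\min(1,|\nu|^{-r})$ and $G(s)=\alpha/(2a)$. Let $w=s-1/r$ and $g=P[\log^+|\cdot|]$. The Poisson inequality gives

$$\alpha\le6r^2e^{-rg(w)}. \tag{3}$$

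For $|w|\le1$,

$$g(w)\ge\frac{\operatorname{Re}w}{\pi}\int_{|\nu|>1}\frac{\log|\nu|}{4\nu^2}\,d\nu=\frac{\operatorname{Re}w}{2\pi}.$$

Also $g(w)=\log|w|+g(1/w)$, because $\log^+|\nu|=\log|\nu|+\log^+|1/\nu|$. Hence, for all $w$ in the right half-plane,

$$g(w)\ge\log^+|w|+\frac{\operatorname{Re}w}{2\pi\max(1,|w|^2)}.$$

Here $\operatorname{Re}w\ge a/2$ and $|s|-1/r\le|w|\le|s|$. Letting $\alpha$ increase to its upper limit in (3), we obtain

$$\max(|p(s)|,|s|^r)\ge\frac{\max(1,|s|^r)}{6er^2}\exp\frac{ra}{4\pi(1+|s|^2)}.$$

On $\Omega$ the exponential exceeds $r^3$, which proves the first claim. At $s=1\in\Omega$ it equals $e^{r/(8\pi)}$, which proves the second. ∎

### A.3 Proof of Lemma 6

Since $r\ge M$, the order $r$ is large. Let $\mu(\nu)=\log^+|p(i\nu)|$, an even function, and let $h=P[\mu]$. By (2), $h\ge\log|p|$.

**Step 1: $\log|p|$ is close to $h$.** Let $\theta$ be real, and let $z$ be a root of $p+e^{i\theta}$ with $\operatorname{Re}z>0$. Then $|p(z)|=1$, so $z\notin\Omega$ by Lemma 5(b).

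We also have $|z|\ge1$. Otherwise Lemma 5(a) and the minimum modulus principle would make $p$ a constant of modulus one, contradicting Lemma 5(b). It follows that $\operatorname{Re}z\le2\delta|z|^2$. For $\operatorname{Re}s>0$ and $|s|\le1/2$,

$$\log\frac{|s+\bar z|}{|s-z|}=\frac12\log\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}z}{|s-z|^2}\Big)\le16\,\delta\operatorname{Re}s.$$

Apply (2) to $p+e^{i\theta}$ and average over $\theta\in[0,2\pi]$. The average of $\log|w+e^{i\theta}|$ is $\log^+|w|$, and $|p(s)|\ge1$. So for $\operatorname{Re}s>0$ and $|s|\le\gamma/2$,

$$0\le h(s)-\log|p(s)|\le8r\delta\gamma=320\,\gamma\log r\le C\log M. \tag{4}$$

The last step uses the following bound, which holds for all $0<\gamma\le1$:

$$\gamma\log r=\gamma\log M+3\gamma\log(1/\gamma)\le\log(2+M)+3/e. \tag{5}$$

**Step 2: $\mu$ has large mass at bounded frequencies.** Put $A=h(1)$, so $A\ge\log|p(1)|\ge r/30$. The disc $|s-1|\le1/2$ lies in $\Omega$, so every root $z$ of $p$ has $|1-z|\ge1/2$. Then $|i\nu-z|\le(3+2|\nu|)|1-z|$, and hence

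$$\mu(\nu)\le A+r\log(3+2|\nu|)\le A\big(1+30\log(3+2|\nu|)\big).$$

Consider the integral $A=\frac1\pi\int\mu(\nu)(1+\nu^2)^{-1}d\nu$. For a suitable absolute $\nu_0>1$, the range $|\nu|>\nu_0$ contributes at most $A/2$. The range $|\nu|\le\gamma$ contributes at most $\log M\le A/4$. Therefore the moments

$$\mu_j=\frac1\pi\int_{|\nu|>\gamma}\mu(\nu)\,\nu^{-2j-2}\,d\nu\qquad(j\ge0)$$

satisfy $\mu_1\ge A/(4\nu_0^4)\ge cr$. They also satisfy $0\le\mu_{j+1}\le\gamma^{-2}\mu_j$.

**Step 3: expansion.** The range $|\nu|\le\gamma$ contributes between $0$ and $\log M$ to $h(s)$. Since $\mu$ is even, the remaining range contributes $\operatorname{Re}\Phi(s)$, where for $|s|<\gamma$

$$\Phi(s)=\frac1\pi\int_{|\nu|>\gamma}\frac{s\,\mu(\nu)}{s^2+\nu^2}\,d\nu=\sum_{j\ge0}(-1)^j\mu_js^{2j+1}.$$

With (4), this gives $\big|\log|p|-\operatorname{Re}\Phi\big|\le C_1\log M$ on the half-disc $\operatorname{Re}s\ge0$, $|s|\le\gamma/2$. The boundary is included by continuity.

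Define

$$\kappa=4\mu_1\gamma,\qquad\tau(\omega)=\Phi'(i\omega)=\sum_{j\ge0}(2j+1)\mu_j\omega^{2j}.$$

Then $\kappa\ge cr\gamma$ and $\tau(\gamma/8)-\tau(0)\ge3\mu_1\gamma^2/64\ge\kappa\gamma/100$. For $|s|\le\gamma/2$,

$$|\Phi''(s)|\le\mu_1\gamma\sum_{j\ge1}(2j+1)(2j)\,2^{1-2j}\le8\mu_1\gamma=2\kappa.$$

The value $\Phi(i\omega)$ is purely imaginary and $\tau(\omega)$ is real. Taylor's formula at $i\omega$ now gives (1). ∎

### A.4 Proof of Proposition 7

By Lemma 5(a) and (N), $N_\gamma(p)\ge|p(0)|\ge1$. This settles the case of bounded $M$. We may therefore assume that $M$ is large and $N_\gamma(p)\le M$, so that Lemma 6 applies.

Fix an even smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1/2,1/2]$ and equals $1$ on a neighborhood of $[-1/4,1/4]$. Put $\chi_\gamma(\omega)=\chi(\omega/\gamma)$ and $C_\chi=\|\check\chi\|_1=\|\check\chi_\gamma\|_1$. Let $f_\pm$ be the inverse Fourier transform of $\chi_\gamma(\omega)p(i\omega)^{\pm1}$. By Lemma 5(a), both are real Schwartz functions.

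**Step 1: total masses.** We claim that

$$\|f_+\|_1\le C_\chi N_\gamma(p)\le C_\chi M,\qquad\|f_-\|_1\le C_\chi. \tag{6}$$

Let $w_\pm(t)=\operatorname{sign}f_\pm(-t)$. The function $x=\check\chi_\gamma*w_+$ lies in $C_\chi\mathcal B_\gamma$ and has $p(D)x(0)=\|f_+\|_1$. This proves the first bound.

The function $x=f_-*w_-$ satisfies

$$x(0)=\|x\|_\infty=\|f_-\|_1,\qquad\|p(D)x\|_\infty\le C_\chi,\qquad\|x^{(r)}\|_\infty\le2^{-r}\|x\|_\infty.$$

If $\|f_-\|_1>C_\chi$, we can scale $x$ so that $1<x(0)<2$ and $\|p(D)x\|_\infty<1$. This contradicts (S).

**Step 2: approximate causality.** Set

$$K=C_1+3,\qquad b=\kappa^{-1/2},\qquad d=b\sqrt{K\log M},\qquad T=4\kappa d.$$

Since $\kappa\gamma^2\ge cM$, we have $b\le d\le\gamma/8$. Fix $\omega_0\in[0,\gamma/8]$ and write $\tau_0=\tau(\omega_0)$.

Let $\psi(s)=e^{2\kappa(s-i\omega_0)^2}$. The inverse transform of $\psi(i\omega)$ is

$$v(t)=(8\pi\kappa)^{-1/2}e^{i\omega_0t}e^{-t^2/(8\kappa)}.$$

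It satisfies $\|v\|_1=1$ and $|v|\le b$. Since $e^{-T^2/(8\kappa)}=M^{-2K}$, we also have

$$\int_{|t|\ge T}|v|\le M^{-2K},\qquad\sup_{|t|\ge T}|v|\le bM^{-2K}. \tag{7}$$

Put $v_\pm=f_\pm*v$. We claim that

$$|v_\pm(t)|\le bM^{-2}\quad\text{whenever }t\pm\tau_0\le-T. \tag{8}$$

Take such a $t$, and let $s=a+i(\omega_0+y)$ with $0\le a\le d$ and $|s|\le\gamma/2$. By (1),

$$|p(s)^{\pm1}\psi(s)e^{st}|\le M^{C_1}e^{a(t\pm\tau_0)+3\kappa a^2-\kappa y^2}\le M^{C_1}e^{-\kappa(ad+y^2)}.$$

In the Fourier integral for $v_\pm(t)$, the cutoff $\chi_\gamma$ equals $1$ on the segment $|y|\le d$. The rectangle $0\le a\le d$, $|y|\le d$ lies in the half-disc, where $p$ has no zeros. By Cauchy's theorem we may replace the segment by the other three sides of the rectangle.

These sides have total length $4d$, and the integrand on them is at most $M^{C_1-K}=M^{-3}$. The rest of the axis contributes at most

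$$M^{C_1}\int_{|y|\ge d}e^{-\kappa y^2}dy\le\sqrt\pi\,bM^{-3}.$$

Hence $|v_\pm(t)|\le(4d+\sqrt\pi\,b)M^{-3}/(2\pi)$, which proves (8).

**Step 3: local masses.** Define

$$m_\pm(\omega_0)=\int_{|t\pm\tau_0|<2T}|f_\pm(t)|\,dt.$$

The factors $p$ and $1/p$ cancel in the convolution $v_+*v_-$, so

$$\int v_+(t)v_-(-t)\,dt=\frac1{2\pi}\int\chi_\gamma(\omega)^2e^{-4\kappa(\omega-\omega_0)^2}d\omega\ge\frac{b}{\pi e^4}. \tag{9}$$

Let $I=[-\tau_0-T,-\tau_0+T]$. To the left of $I$, (8) applies to $v_+(t)$. To the right of $I$, it applies to $v_-(-t)$. Since $\|v_\pm\|_1\le\|f_\pm\|_1$, (6) shows that these two ranges contribute $O(b/M)$ to (9).

On $I$, (6) and (7) give

$$\int_I|v_+|\le m_++C_\chi M^{1-2K},\qquad\sup_{t\in I}|v_-(-t)|\le b\,(m_-+C_\chi M^{-2K}).$$

Thus (9) is at most $b\,(m_+m_-+O(1/M))$. For large $M$ we conclude that

$$m_+(\omega_0)\,m_-(\omega_0)\ge c. \tag{10}$$

**Step 4: summation.** By Lemma 6 and the intermediate value theorem, there are frequencies $\omega_1,\dots,\omega_J$ in $[0,\gamma/8]$ whose values of $\tau$ are spaced $4T$ apart, with

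$$J\ge\frac{\kappa\gamma}{400T}=\frac{\gamma}{1600\,d}.$$

For each sign, the time windows defining $m_\pm(\omega_j)$ are disjoint. By (6), the Cauchy–Schwarz inequality and (10),

$$C_\chi^2N_\gamma(p)\ge\Big(\sum_jm_+(\omega_j)\Big)\Big(\sum_jm_-(\omega_j)\Big)\ge cJ^2\ge\frac{c\,\kappa\gamma^2}{\log M}\ge\frac{cM}{\log M}.\qquad∎$$

### A.5 Proof of Theorem 8

The first claim follows from Proposition 7 and (N).

For the second, define $f_+$ and $w_+$ as in Appendix A.4. Their definitions need no assumption on $M$ or $N_\gamma$. For $x\in\mathcal B_{\gamma/4}$ we have $p(D)x=f_+*x$. Proposition 7 at speed $\gamma/4$ therefore gives

$$\|f_+\|_1\ge N_{\gamma/4}(p)\ge c(1+M)/\log(2+M).$$

Let $x^\circ=(2C_\chi)^{-1}\check\chi_{2\gamma}*w_+$. Then $2x^\circ\in\mathcal B_\gamma$. Since $\chi_{2\gamma}=1$ on the support of $\chi_\gamma$, we have $(f_+*x^\circ)(0)=\|f_+\|_1/(2C_\chi)$. For small $\varepsilon$, the cutoff $x^*=x^\circ_\varepsilon$ lies in $\mathcal W_\gamma$, and dominated convergence gives

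$$(f_+*x^*)(0)\ge\|f_+\|_1/(3C_\chi).$$

An admitted motion $x$ on $\mathbb R$ has $|x|\le1$ by soundness, so its derivatives up to order $r$ are bounded. Integration by parts gives $|f_+*x|=|\check\chi_\gamma*p(D)x|\le C_\chi$. Consequently

$$\|f_+\|_1\,\|x-\alpha x^*\|_\infty\ge\frac{\alpha\|f_+\|_1}{3C_\chi}-C_\chi .$$

Dividing by $\|f_+\|_1$ completes the proof. ∎

### A.6 Proof of Theorem 9

By Lemma 5(a), $|p(0)|\ge1$. Write $p(s)=p(0)\prod_{j=1}^r(1+t_js)$ with real $t_j$, some of which may be zero, and put $b_j=|t_j|+2\delta$.

The point $S=1/(2\delta)$ lies in $\Omega$. Lemma 5(b) gives $S^r<|p(S)|\le|p(0)|S^r\prod_jb_j$, so

$$\sum_j\log b_j\ge-\log|p(0)|.$$

Let $\theta=2\gamma^2/(1+\gamma^2)\le1$. The weighted arithmetic–geometric mean inequality gives $1+\gamma^2b_j^2\ge(1+\gamma^2)b_j^\theta$. The function $t\mapsto\log(1+\gamma^2t^2)$ is $\gamma$-Lipschitz. Hence

$$\begin{aligned}2\log|p(i\gamma)|&=2\log|p(0)|+\sum_j\log(1+\gamma^2t_j^2)\\&\ge(2-\theta)\log|p(0)|+r\log(1+\gamma^2)-2r\gamma\delta.\end{aligned}$$

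By (N), $\rho_\gamma(p)\le1/|p(i\gamma)|\le r^{40\gamma}(1+\gamma^2)^{-r/2}$. Finally, (5) gives $r^{40\gamma}\le(2+M)^C$. ∎

## Appendix B. Theoretical Results in Section 4

We use two elementary estimates. First,

$$\|(i\omega-z)^{-1}\|_{L^2(d\omega)}=\sqrt{\pi/|\operatorname{Re}z|}.$$

Second, the sum of $|\sin\vartheta|^{-1/2}$ over the odd multiples $\vartheta$ of $\pi/(2m)$ in $(0,2\pi)$ is at most $Cm$. In particular, the roots of $B_m$ satisfy $\sum|\operatorname{Re}z|^{-1/2}\le Cm$. So do the roots of $1+i(-is)^m$, which also lie on the unit circle.

### B.1 Proof of Lemma 10

Let $q$ be $q_{\rm B}$ or $p_{\rm R}$, and let $\beta=1/\|1/q\|_{\rm pk}\le1$. The index is $q/\beta$ in both cases, because $1/p_{\rm R}$ has a nonnegative impulse response of integral $1$.

The $r-1$ roots $z$ of $q$ lie in the open left half-plane and satisfy

$$|z|\le\lambda,\qquad\sum|z|\,|\operatorname{Re}z|^{-1/2}\le Cr.$$

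Since $q(0)=1$, the leading coefficient satisfies $q_*\ge\lambda^{1-r}\ge r^2/3$. The function

$$G(s)=\frac{q_*s^{r-1}}{q(s)}=\prod_z\frac{s}{s-z}$$

has $|G(i\omega)|\le1$. For $q_{\rm B}$ this follows from $|B_m(i\omega)|^2=1+\omega^{2m}$.

Along an admitted motion, $y=q(D)x$ satisfies $|y|\le\beta$. The motion starts from rest and $1/q$ is stable, so $|x|\le\beta\|1/q\|_{\rm pk}=1$.

Next, $\dot y=q_*u-\ell$, where $\ell=q_*x^{(r)}-Dq(D)x$ is a linear function of the state. It is obtained from $y$ by the stable proper filter $\Lambda(s)=s(G(s)-1)$. Thus $|\ell|\le\|\Lambda\|_{\rm pk}$, and it remains to bound this gain.

Let $Z=\sum z$, so $|Z|\le r$. For $|s|\ge2r$, expanding $\prod(1-z/s)^{-1}$ gives $G(s)=1+Z/s+O(r^2/|s|^2)$. For $|\omega|\le2r$ we use $|G(i\omega)|\le1$. On the imaginary axis these bounds give

$$\|\Lambda-Z\|_2\le Cr^{3/2},\qquad\|G-1\|_2\le Cr^{1/2}.$$

Moreover $\Lambda'=G-1-G\sum_z z/(s-z)$, so $\|\Lambda'\|_2\le Cr$. The Carlson–Beurling inequality yields

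$$\|\Lambda\|_{\rm pk}\le|Z|+Cr^{5/4}<q_*$$

for large $r$. At $y=\pm\beta$, the input $u=\mp1$ therefore gives $\pm\dot y<0$. ∎

### B.2 A Gain Estimate

**Lemma 14.** *Let $0<\gamma\le3$ and $k\in\{3,4\}$. Let $R_0$ be a rational function with $R_0(0)=1$ and $R_0'(0)$ real, whose finite zeros and poles $z$ lie on the unit circle. Suppose that, counting multiplicity,*

$$\sum|\operatorname{Re}z|^{-1/2}\le C_0r,\qquad|(\log R_0)''(0)|\le C_0,\qquad|R_0(i\omega)|\le C_0\max(1,|\omega|)^{k-1}.$$

*Then $R(s)=R_0(s)(1+s/\gamma)^{-k}$ satisfies $\|R\|_{\rm pk}\le C\sqrt{1+r\gamma^3}$, where $C$ depends only on $C_0$.*

*Proof.* There are at most $C_0r$ zeros and poles. Put $\tau=R_0'(0)$ and

$$\ell(\omega)=(R_0'/R_0)(i\omega)=\sum\pm(i\omega-z)^{-1}.$$

Then $|\tau|\le Cr$ and $\|\ell\|_2\le Cr$. Taylor's formula gives $|\ell(\omega)-\tau|\le C(1+r\omega^2)$ for $|\omega|\le1/2$.

Let $m(\omega)=R(i\omega)e^{-i\tau\omega}$. A time shift does not change the gain, so $\|R\|_{\rm pk}=\|\check m\|_1$. We have $|m'|\le|m|\,(k/\gamma+|\ell-\tau|)$, and

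$$|m(\omega)|\le C(1+|\omega|/\gamma)^{-3}\quad(|\omega|\le\tfrac12),\qquad|m(\omega)|\le C\gamma^3/|\omega|\quad(|\omega|\ge\tfrac12).$$

It follows that $\|m\|_2^2\le C\gamma$ and

$$\|m'\|_2^2\le\frac C\gamma+Cr^2\!\int\frac{\omega^4\,d\omega}{(1+|\omega|/\gamma)^6}+C\gamma^6\big(r^2+\|\ell\|_2^2\big)\le C\big(\gamma^{-1}+r^2\gamma^5\big).$$

The Carlson–Beurling inequality gives $\|\check m\|_1\le C(1+r^2\gamma^6)^{1/4}$. ∎

In the next two proofs we rescale time by $\lambda$, which preserves peak gains, and put $\tilde\gamma=\gamma/\lambda\le3\gamma$. By Kolmogorov's inequality, a rescaled motion from $\mathcal W_\gamma$ satisfies

$$\|x^{(j)}\|_\infty\le\tfrac\pi2\tilde\gamma^j\qquad(0\le j\le r). \tag{11}$$

Suppose $E$ is a polynomial of degree $r$ without imaginary roots, possibly with complex coefficients, and $\deg q<r$. Then

$$\|q(D)x\|_\infty\le\|q/E\|_{\rm pk}\,\|E(D)x\|_\infty. \tag{12}$$

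### B.3 Proof of Theorem 11

Here $\tilde\gamma\le1$. After rescaling, $q_{\rm B}$ becomes $q(s)=B_m(s)(1+s/\tilde\gamma)^3$ with $m=r-4$. Put

$$V(s)=1+i(-is)^{m-2},\qquad E(s)=(1+s/\tilde\gamma)^6V(s).$$

The polynomial $E$ has degree $r$, and (11) gives $\|E(D)x\|_\infty\le64\pi$.

We apply Lemma 14 at speed $\tilde\gamma$ with $k=3$, once to $R_0=1/B_m$ and once to $R_0=B_m/V$. The zeros and poles were checked at the start of this appendix. The identity $B_m(s)B_m(-s)=1+(-1)^ms^{2m}$ gives $(\log B_m)''(0)=0$, and $V(s)=1+O(s^3)$. Finally, $|1/B_m(i\omega)|\le1$ and

$$\left|\frac{B_m(i\omega)}{V(i\omega)}\right|^2=\frac{1+\omega^{2m}}{1+\omega^{2m-4}}\le\max(1,\omega^4).$$

Hence both $\|1/q\|_{\rm pk}$ and $\|q/E\|_{\rm pk}$ are at most $C\sqrt{1+M}$. By (12), $\|p_{\rm B}(D)x\|_\infty\le C(1+M)$ for every $x\in\mathcal W_\gamma$. ∎

### B.4 Proof of Theorem 12

After rescaling, $p_{\rm R}$ becomes $q(s)=(1+s)^{r-1}$. Write $r=2J+k$ with $k\in\{3,4\}$, and put

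$$E(s)=(1-s^2)^J(1+s/\tilde\gamma)^k.$$

By (11), $\|E(D)x\|_\infty\le8\pi(1+\tilde\gamma^2)^J$.

The function $R_0(s)=(1+s)^{r-1-J}(1-s)^{-J}$ satisfies

$$|R_0(i\omega)|=(1+\omega^2)^{(k-1)/2},\qquad(\log R_0)''(0)=1-k.$$

Lemma 14 therefore gives $\|q/E\|_{\rm pk}\le C\sqrt{1+M}$. Since $\lambda^{-2}-1\le C\log r/r$, we also have

$$(1+\tilde\gamma^2)^{J}\le(1+\gamma^2)^{r/2}\,r^{C\gamma^2}.$$

Combining these bounds with (12) and (5),

$$\|p_{\rm R}(D)x\|_\infty\le(2+M)^C(1+\gamma^2)^{r/2}\qquad\text{for every }x\in\mathcal W_\gamma.\qquad∎$$
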